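# Hoffman's Bound and Exact Absolute Value Penalization for Fuzzy Linear Constraints with a Crisp Matrix and Piecewise Analytic Data

Claude

*Autonomous unpublished manuscript*

*Abstract:* - We study the absolute value penalty function method for optimization problems whose decision variables are fuzzy numbers of arbitrary shape. The constraints are linear, with a crisp matrix and continuous, piecewise analytic fuzzy data, for example triangular or trapezoidal numbers. Such problems have infinitely many variables and constraints. We prove that, whenever they are feasible, they satisfy Hoffman's error bound level by level. Every fuzzy vector can be made feasible by a change which, at each membership level, is at most a constant times the violation at that level and at finitely many fixed levels. No constraint qualification or boundedness is needed, and we find the best constant in the underlying estimate with fixed end values. It follows that the penalization is exact for every globally Lipschitz fuzzy objective function, invex or not. We also obtain strong duality, without the Slater condition, for continuous linear programs in measures with a constant matrix and continuous, piecewise analytic data. Examples show that exactness can fail for infinitely differentiable data and for triangular fuzzy matrices.

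*Key-Words:* - fuzzy optimization, fuzzy decision variables, fuzzy linear system, Hoffman error bound, nondominated solution, absolute value exact penalty function method, continuous linear programming.

## 1 Introduction

Fuzzy optimization, which goes back to [1], models decisions made with imprecise data. When the objective function takes fuzzy values, one looks for nondominated or weakly nondominated solutions, [2]. Optimality conditions for them under generalized convexity remain an active subject, [3].

An exact penalty function method replaces a constrained problem by one unconstrained problem with the same solutions. Antczak studied the absolute value penalty for interval-valued objectives in [4] and for fuzzy objectives in [5]. In the latter paper, exactness means that, above a single threshold of the penalty parameter, the two problems have the same sets of (weakly) nondominated solutions. The variables and constraints there are crisp, and the hypotheses include invexity, the Slater condition and compactness of the feasible set. The paper closes by asking whether such results hold for other types of fuzzy problems.

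We answer this question for a basic class in which the variables and the constraints are fuzzy as well. Its constraints are the fuzzy linear systems of [6] and their inequality versions; for programs with fuzzy variables, see also [7]. For crisp linear constraints, Hoffman's bound [8] gives exactness without any constraint qualification. For fuzzy variables it applies at each membership level separately, but the corrected levels need not be nested, and then they do not form a fuzzy number. Applying it to many levels together gives a constant that may grow exponentially with their number (Remark 2).

The closest results known to us use additional hypotheses. Robinson's error bound [9] needs a Slater point and, in its global form, boundedness. Estimates for trajectories under state constraints, such as those in [10], assume an inward pointing condition. In continuous linear programming, Pullan [11] proved strong duality for separated programs with piecewise analytic data and bounded rates. Shindin and Weiss [12] proved it for programs in measures with a constant matrix and affine data, under a Slater-type condition.

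In this article, we prove an error bound that preserves nestedness and holds at every level, with a best possible constant when the end values are fixed (Theorems 1 and 2). The only condition on the data is that finitely many specified linear combinations of their endpoints be piecewise monotone. We deduce a multiplier rule and remove the Slater condition from the strong duality theorem of [12] (Theorem 3 and Corollary 2). We then prove exactness for globally Lipschitz fuzzy objectives and finite termination of the penalty algorithm (Theorems 4–6). Finally, we illustrate the role of the hypotheses.

Several tools are borrowed. Conformal decompositions are due to Rockafellar [13], and our constant is a variant of the circuit imbalance measures surveyed in [14]. Nondegeneracy of the right-hand side is used for continuous linear programs in [15]. Passing from an error bound to an exact penalty is Clarke's principle [16], whose vector form is given in [17]. The new step is estimate (6), which bounds the multiplier at one level without reference to the other levels.

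## 2 Notations and Preliminaries

Inequalities between vectors are componentwise, and $\mathbf 1$ is the vector of ones. We write $\|\cdot\|$ for the maximum norm and its operator norm, $\|\cdot\|_1$ for the sum norm, and $u^+$ for the positive part of $u$.

**Definition 1.** [18] A fuzzy number $\tilde u\in\mathcal F(R)$ is given by its level sets $[u^L(\alpha),u^R(\alpha)]$, $\alpha\in[0,1]$. The functions $u^L$ and $-u^R$ are nondecreasing, left-continuous on $(0,1]$ and right-continuous at $0$, and $u^L\le u^R$.

Sums and products are computed on level sets by interval arithmetic. Real numbers are regarded as crisp fuzzy numbers. A fuzzy number is trapezoidal if its endpoints are affine in $\alpha$, which includes the triangular case. We write $\tilde u\preceq\tilde w$ if $u^L\le w^L$ and $u^R\le w^R$ on $[0,1]$.

**Definition 2.** A relation $\lhd$ on $\mathcal F(R)$ is a *domination relation* if

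a) $\tilde u\lhd\tilde w$ implies $\tilde u\preceq\tilde w$;

b) $\tilde u\lhd\tilde w$ holds whenever $\tilde u+\varepsilon\preceq\tilde w$ for some real $\varepsilon>0$.

A point is *$\lhd$-minimal* for a fuzzy function on a set if the value at no other point of the set dominates its value.

The relations in [5, Definitions 4 and 5] have both properties. Their minimal points are the nondominated and the weakly nondominated solutions, respectively.

We use three classical results.

**Proposition 1.** [8] For every matrix $B$ there is a constant $H$ such that, whenever $By\le c$ is solvable, every point $x$ lies within distance $H\|(Bx-c)^+\|$ of a solution.

A nonzero vector of a subspace of $R^N$ is *elementary* if its support is minimal among those of the nonzero vectors of the subspace. Up to scaling, there are finitely many elementary vectors.

**Proposition 2.** [13] Every vector $u$ of a subspace is a sum of elementary vectors conforming to $u$. This means that each nonzero coordinate of a summand has the same sign as the corresponding coordinate of $u$.

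**Proposition 3.** [19] Let $X$ be a nonempty convex set and $W$ a nonempty compact convex subset of a Hausdorff topological vector space. If $\mathcal L:X\times W\to R$ is affine in each variable and continuous in the second, then $\inf_X\max_W\mathcal L=\max_W\inf_X\mathcal L$.

## 3 An Error Bound for Nondecreasing Solutions of Linear Inequalities

Let $A$ be a nonzero $m\times d$ matrix. A *path* is a nondecreasing map from a compact interval to $R^d$; it need not be continuous. We consider paths $y$ that solve

$$Ay(\alpha)\le b(\alpha)\quad\text{for all }\alpha. \tag{1}$$

The violation of a path $x$ at the level $\alpha$ is $v(\alpha)=\|(Ax(\alpha)-b(\alpha))^+\|$.

**Definition 3.** Let $\Lambda$ be the finite set of vectors $\lambda\ge0$ with $\|\lambda\|_1=1$ for which $(\lambda,A^T\lambda)$ is elementary in the subspace $\{(\mu,A^T\mu):\mu\in R^m\}$. Put

$$\kappa=\max\left\{\frac1{|(A^T\lambda)_j|}:\ \lambda\in\Lambda,\ (A^T\lambda)_j\ne0\right\}.$$

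The last set is nonempty by Proposition 2, since $A\neq0$.

**Theorem 1.** Suppose that $\lambda^Tb(\cdot)$ is monotone on $[s,t]$ for every $\lambda\in\Lambda$. Let $x$ be a path on $[s,t]$ with $v(s)=v(t)=0$. Then (1) has a solution path $y$ such that

$$\|y(\alpha)-x(\alpha)\|\le\kappa\,v(\alpha)\quad\text{for all }\alpha\in[s,t]. \tag{2}$$

For every $A$, the constant $\kappa$ is the smallest possible, even if only affine $b$ are considered.

*Proof.* *Step 1: finitely many levels and strict monotonicity.* Take finitely many levels in increasing order, starting at $s$ and ending at $t$. Denote the corresponding values by $x_k,b_k,v_k$, $k=0,\dots,N$, where $N\ge2$. Assume first that $\lambda^Tb_k$ is strictly monotone in $k$ for every $\lambda\in\Lambda$.

Fix $y_0=x_0$ and $y_N=x_N$. Minimize $\tau\ge0$ subject to $y_0\le y_1\le\dots\le y_N$ and

$$Ay_k\le b_k+\tau\mathbf 1,\qquad \|y_k-x_k\|\le\kappa v_k+\tau\qquad(0<k<N). \tag{3}$$

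This linear program is feasible, as one may take $y_k=x_k$ and $\tau$ large. Let $(y,\tau)$ be an optimal solution. The first inequality in (3) also holds for $k=0$ and $k=N$. We must show that $\tau=0$.

Suppose that $\tau>0$. Let $p_k\ge0$ be the multiplier of $y_{k-1}\le y_k$, and let $\lambda_k\ge0$ and $w_k\ge0$ be those of (3). By linear programming duality, there are vectors $q_k$ with $\|q_k\|_1\le w_k$ such that

$$p_k-p_{k+1}=A^T\lambda_k+q_k\quad(0<k<N),\qquad \sum_{k=1}^{N-1}(\|\lambda_k\|_1+w_k)=1, \tag{4}$$

and

$$p_k^T(y_k-y_{k-1})=0,\quad \lambda_k^T(Ay_k-b_k-\tau\mathbf 1)=0,\quad q_k^T(y_k-x_k)=w_k(\kappa v_k+\tau). \tag{5}$$

We claim that

$$\|\lambda_k\|_1\le\kappa\|q_k\|_1\qquad(0<k<N). \tag{6}$$

Fix $k$ and put $\zeta=A^T\lambda_k$. Let $J$ be the set of indices $j$ for which

$$\zeta_j<0\ \text{ and }\ y_{k+1,j}>y_{k,j},\qquad\text{or}\qquad \zeta_j>0\ \text{ and }\ y_{k,j}>y_{k-1,j}.$$

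In the first case $p_{k+1,j}=0$, so $\zeta_j+q_{k,j}\ge0$ by (4). In the second case $p_{k,j}=0$, so $\zeta_j+q_{k,j}\le0$. Thus $|\zeta_j|\le|q_{k,j}|$ for all $j\in J$.

Decompose $(\lambda_k,\zeta)$ by Proposition 2, and let $(\lambda',\zeta')$ be a summand. Then $\lambda'$ is a positive multiple of a member of $\Lambda$. The rows in its support are active at $k$ and are satisfied, with the same $\tau$, at $k-1$ and $k+1$. If $\zeta'$ vanished on $J$, conformity would therefore give

$$\lambda'^T(b_{k+1}-b_k)\ge\zeta'^T(y_{k+1}-y_k)\ge0,$$

$$\lambda'^T(b_k-b_{k-1})\le\zeta'^T(y_k-y_{k-1})\le0.$$

This contradicts strict monotonicity. Hence $\zeta'$ has a nonzero coordinate in $J$, and $\|\lambda'\|_1\le\kappa\sum_{j\in J}|\zeta'_j|$. Conforming summands do not cancel, so addition yields $\|\lambda_k\|_1\le\kappa\sum_{j\in J}|\zeta_j|$. This proves (6).

Now multiply the first equation in (4) by $y_k-x_k$ and sum over $0<k<N$. Summation by parts and (5) show that the left side equals

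$$-\sum_{k=1}^Np_k^T(x_k-x_{k-1})\le0.$$

By (4)–(6), the right side is at least

$$\sum_{k=1}^{N-1}\big[\|\lambda_k\|_1(\tau-v_k)+w_k(\kappa v_k+\tau)\big]\ge\tau>0.$$

This contradiction shows that $\tau=0$.

*Step 2: removal of strictness.* Put $c=b_N-b_0+\varepsilon\mathbf 1$. Choose $\varepsilon>0$ so small that $\lambda^Tc<0$ for every $\lambda\in\Lambda$ with $\lambda^T(b_N-b_0)<0$. For all other $\lambda\in\Lambda$ we have $\lambda^Tc>0$. For $\delta>0$, the vectors

$$b_k^\delta=b_k+\delta(kc+N\|c\|\mathbf 1)\ge b_k$$

satisfy the hypothesis of Step 1, and the violations do not increase. The resulting solutions lie between $x_0$ and $x_N$. A cluster point as $\delta\to0$ satisfies (1) and (2) at the chosen levels.

*Step 3: all levels.* By Step 2, the compact sets

$$Y_\alpha=\{u:Au\le b(\alpha),\ \|u-x(\alpha)\|\le\kappa v(\alpha)\}$$

are nonempty. In their product, any finitely many of the closed conditions $y(\alpha)\le y(\beta)$, $\alpha<\beta$, can be satisfied together. By Tychonoff's theorem, all of them can.

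*Step 4: sharpness.* Let $\lambda\in\Lambda$ and $j$ attain $\kappa$. Put $\zeta=A^T\lambda$, let $I$ be the support of $\lambda$, and let $E=\{l:\zeta_l=0\}\cup\{j\}$. The rows of the submatrix $A_{I,E}$ are independent, since a dependence would give a vector of the subspace with smaller support than $(\lambda,\zeta)$. Hence there is a vector $u$ supported in $E$ with $A_Iu=\mathbf 1$.

Let $\mathbf 1_E$ be the indicator vector of $E$. On $[0,1]$, define

$$x(\alpha)=\alpha\mathbf 1_E+\varepsilon\min\{\alpha,1-\alpha\}u,\qquad b_I(\alpha)=\alpha A_I\mathbf 1_E,$$

and take the other components of $b$ to be large constants. For small $\varepsilon>0$, $x$ is a path and $v(\alpha)=\varepsilon\min\{\alpha,1-\alpha\}$. Every solution path $y$ with the same end values as $x$ has zero coordinates outside $E$. Consequently,

$$\zeta_j(x_j(\alpha)-y_j(\alpha))=\lambda^TA(x(\alpha)-y(\alpha))\ge v(\alpha).$$

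Thus $\|y(\alpha)-x(\alpha)\|\ge\kappa v(\alpha)$, which completes the proof. ∎

**Definition 4.** A partition $T=\{0=\alpha_0<\dots<\alpha_r=1\}$ is *admissible* for (1) if $\lambda^Tb(\cdot)$ is monotone on each $[\alpha_{i-1},\alpha_i]$ for every $\lambda\in\Lambda$.

**Remark 1.** We call a function *piecewise analytic* if it is continuous and $[0,1]$ splits into finitely many closed intervals, on each of which it extends analytically to a neighborhood. For such $b$ an admissible partition exists, because on each piece the derivative of $\lambda^Tb$ is identically zero or has finitely many zeros. If $b$ is affine, then $T=\{0,1\}$ is admissible. Whenever an admissible partition exists, Proposition 2 shows that each component of $b$ is a sum of piecewise monotone functions, so $b$ is bounded and Borel measurable.

**Corollary 1.** Let $T$ be admissible and let $x$ be a path on $[0,1]$. Suppose that $y_0\le\dots\le y_r$ satisfy $Ay_i\le b(\alpha_i)$ and $\|y_i-x(\alpha_i)\|\le e$ for all $i$. Then (1) has a solution path $y$ with

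$$\|y(\alpha)-x(\alpha)\|\le\kappa v(\alpha)+(1+\kappa\|A\|)e\quad\text{for all }\alpha\in[0,1].$$

*Proof.* Put $\bar x(\alpha_i)=y_i$. For $\alpha_{i-1}<\alpha<\alpha_i$, let $\bar x(\alpha)$ be the componentwise median of $y_{i-1}$, $x(\alpha)$ and $y_i$. Then $\bar x$ is a path. Since $y_{i-1}-e\mathbf 1\le x(\alpha)\le y_i+e\mathbf 1$, it lies within $e$ of $x$. Its violation is therefore at most $v(\alpha)+\|A\|e$, and it is zero on $T$. Apply Theorem 1 to $\bar x$ on each interval of the partition. ∎

## 4 The Optimization Problem with Fuzzy Variables and its Lagrange Multipliers

We consider the problem

$$\tilde f(\tilde x)\to\min\quad\text{s.t.}\quad \sum_{j=1}^na_{ij}\tilde x_j+\tilde u_i\preceq\sum_{j=1}^na'_{ij}\tilde x_j+\tilde w_i\quad\text{for all } i, \tag{FO}$$

with finitely many constraints. Here $\tilde x\in\mathcal F(R)^n$, the coefficients $a_{ij},a'_{ij}$ are real, the data $\tilde u_i,\tilde w_i$ are fuzzy, and $\tilde f$ takes values in $\mathcal F(R)$.

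We identify $\tilde x$ with the path $x(\alpha)=(x^L(\alpha),-x^R(\alpha))\in R^{2n}$. Each constraint is then a pair of linear inequalities for $x(\alpha)$ with coefficients independent of $\alpha$. Together with the rows $x_j^L\le x_j^R$, they form a system (1), in which $b$ is left-continuous on $(0,1]$ and right-continuous at $0$. Only this form is used below. It also covers equations, inclusions and the requirement that a variable be crisp.

Let $\Omega$ be the feasible set of (FO). For a partition $T$, consider the finite system

$$Ay_i\le b(\alpha_i)\quad(0\le i\le r),\qquad y_0\le\dots\le y_r. \tag{7}$$

Let $H_r$ be the constant of Proposition 1 for (7), and put $K_0=(1+\kappa\|A\|)H_r$. It depends only on $A$ and $r$.

**Theorem 2.** Let $T$ be admissible. Then $\Omega\ne\emptyset$ if and only if (7) is solvable. In that case, for every $\tilde x\in\mathcal F(R)^n$ there is $\tilde y\in\Omega$ such that

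$$\|y(\alpha)-x(\alpha)\|\le\kappa\,v(\alpha)+K_0\max_{\beta\in T}v(\beta)\quad\text{for all }\alpha\in[0,1]. \tag{8}$$

The same assertions hold for any system (1) with an admissible partition, with paths in place of fuzzy vectors.

*Proof.* A solution of (1) restricts to a solution of (7). Conversely, let (7) be solvable and let $x$ be any path. By Proposition 1, (7) has a solution within $H_r\max_Tv$ of $(x(\alpha_i))_i$. Corollary 1 gives a solution path $y$ satisfying (8).

In the fuzzy case, replace $y(\alpha)$ by its left limit for $\alpha>0$, and $y(0)$ by its right limit. The functions $x$, $b$ and $v$ have the corresponding one-sided continuity, so (1) and (8) are preserved. Since (1) contains the rows $y_j^L\le y_j^R$, the new path is a fuzzy vector. ∎

**Remark 2.** The constants $H_r$ can grow exponentially with $r$. Let the rows of $A$ be $(-1,0)$, $(2,-1)$ and $(-1,2)$. In (7), give the first row the right-hand side $-1$. Give the second row the right-hand side $0$ for even $i$, and the third row the right-hand side $0$ for odd $i$. Make the remaining entries large. The system is solvable and the zero sequence has violation $1$, but every solution has $\|y_r\|\ge2^{r+1}$. Thus (8) does not follow from Proposition 1 by refining a grid.

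We now derive a multiplier rule without a constraint qualification.

**Theorem 3.** Let $T$ be admissible. Let $X$ be either the set of fuzzy vectors in (FO) or the set of all paths for a system (1). Let

$$F(x)=\int_0^1c(\alpha)^Tx(\alpha)\,d\alpha+\sum_{i=0}^rc_i^Tx(\alpha_i),$$

where $c$ is integrable. Suppose that the infimum $F^*$ of $F$ over the solutions in $X$ is finite. Then there is a nonnegative vector measure $\nu=\ell(\alpha)\,d\alpha+\sum_i\nu_i\delta_{\alpha_i}$ such that $\|\ell(\alpha)\|_1\le\kappa\|c(\alpha)\|_1$ almost everywhere and

$$F(x)+\int_{[0,1]}(Ax-b)^Td\nu\ge F^*\quad\text{for all }x\in X. \tag{9}$$

In particular, every optimal solution $\hat x$ minimizes the left side of (9) and satisfies $\int(A\hat x-b)^Td\nu=0$.

*Proof.* By (8), there is a constant $C$ such that, for every $x\in X$,

$$F^*\le F(x)+\kappa\int_0^1\|c(\alpha)\|_1v(\alpha)\,d\alpha+C\sum_iv(\alpha_i).$$

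Let $W$ consist of the nonnegative $(\ell,\nu_0,\dots,\nu_r)$ with $\|\ell(\alpha)\|_1\le\kappa\|c(\alpha)\|_1$ almost everywhere and $\|\nu_i\|_1\le C$. The right side above is the maximum over $W$ of the left side of (9). The set $W$ is closed and convex, and its densities are uniformly integrable. Hence it is weakly compact in $L^1\times R^{m(r+1)}$, and Proposition 3 gives (9). The last assertion follows by taking $x=\hat x$. ∎

This result also applies to the following continuous linear programs, posed in finite nonnegative vector measures on $[0,1]$:

$$\int c^Td\mu\to\max\quad\text{s.t.}\quad A\mu([0,t])\le b(t),\quad 0\le t\le1, \tag{CP}$$

$$\int b^Td\nu\to\min\quad\text{s.t.}\quad A^T\nu([t,1])\ge c(t),\quad 0\le t\le1. \tag{CD}$$

For affine $b$ and $c$, these are the programs of [12], with the dual written in forward time.

**Corollary 2.** Let $b$ be piecewise analytic and $c$ absolutely continuous. If (CP) is feasible and has a finite value $V$, then (CD) has an optimal solution of value $V$. If $c$ is also piecewise analytic, then (CP) has an optimal solution as well.

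*Proof.* For feasible $\mu$ and $\nu$, Fubini's theorem gives $\int c^Td\mu\le\int b^Td\nu$.

Apply Theorem 3 to paths, the system $Ax\le b$, $-x\le0$, and

$$F(x)=\int_0^1c'(t)^Tx(t)\,dt-c(1)^Tx(1).$$

For $x(t)=\mu([0,t])$ we have $F(x)=-\int c^Td\mu$. Every solution path takes this form after passing to right limits on $[0,1)$, which changes neither feasibility nor $F$. Hence $F^*=-V$.

For paths $x\ge0$, the multipliers of $-x\le0$ contribute a nonpositive term to (9) and may be omitted. Let $\nu$ denote the remaining multipliers. Taking $x=0$ gives $\int b^Td\nu\le V$. Next, let $x$ be zero before $t$ and a positive multiple of a coordinate vector on $[t,1]$. Letting the multiple tend to infinity gives $A^T\nu([t,1])\ge c(t)$. So $\nu$ is optimal.

Finally, after time reversal, (CD) is a program of the form (CP) with matrix $-A^T$, right-hand side $-c(1-t)$ and cost $-b(1-t)$. Its dual is the original (CP), so the first assertion implies the second. ∎

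## 5 Exactness Property of the Absolute Value Penalty Function Method

Fix a partition $T$ and $p\in[1,\infty]$. For a bounded Borel function $h$ on $[0,1]$, put

$$|h|_{p,T}=\|h\|_{L^p}+\max_{\beta\in T}|h(\beta)|,$$

where the supremum norm is used for $p=\infty$. Define the distance and the penalty term by

$$D_p(\tilde x,\tilde y)=\big|\,\|x-y\|\,\big|_{p,T},\qquad \varphi_p(\tilde x)=\Big|\sum_{i=1}^m(Ax-b)_i^+\Big|_{p,T}.$$

For trapezoidal data, $T=\{0,1\}$ and $p=1$, the penalty is the integral of the total violation plus the larger of its values at the support and at the core. As in [5], we add it to the objective as a crisp number:

$$\tilde P(\tilde x,\rho)=\tilde f(\tilde x)+\rho\,\varphi_p(\tilde x)\to\min,\qquad\tilde x\in\mathcal F(R)^n. \tag{FP($\rho$)}$$

**Definition 5.** The objective $\tilde f$ is *$L$-Lipschitz* if $\tilde f(\tilde y)\preceq\tilde f(\tilde x)+LD_p(\tilde x,\tilde y)$ for all $\tilde x,\tilde y$.

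For $p=\infty$, this includes the Zadeh extension of every globally Lipschitz function on $R^n$. Indeed, its endpoints are the minimum and maximum of that function over the box formed by the level sets of $\tilde x$. For $p=1$, it includes integrals of these endpoints with bounded weights.

**Theorem 4.** Assume that $\Omega\ne\emptyset$, that $T$ is admissible and that $\tilde f$ is $L$-Lipschitz. Put

$$\bar\rho=L(\kappa+2K_0).$$

For every $\rho>\bar\rho$ and every domination relation $\lhd$, the problems (FO) and (FP($\rho$)) have the same $\lhd$-minimal points. In particular, they have the same nondominated solutions and the same weakly nondominated solutions. Moreover, every infeasible point is dominated in (FP($\rho$)) by points arbitrarily close to it.

*Proof.* Let $\tilde x\notin\Omega$. The one-sided continuity of $x$ and $b$ gives $\varphi_p(\tilde x)>0$. By (8), there is $\tilde y\in\Omega$ with

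$$D_p(\tilde x,\tilde y)\le(\kappa+2K_0)\varphi_p(\tilde x). \tag{10}$$

Consequently,

$$\tilde P(\tilde y,\rho)+(\rho-\bar\rho)\varphi_p(\tilde x)\preceq\tilde P(\tilde x,\rho). \tag{11}$$

By Definition 2 b), $\tilde x$ is not minimal in (FP($\rho$)). Thus every minimal point of (FP($\rho$)) is feasible. It is minimal in (FO), because the two objectives agree on $\Omega$.

Conversely, suppose that a minimal point of (FO) is dominated in (FP($\rho$)) by another point $\tilde x$. Then $\tilde x\notin\Omega$. By (11) and both parts of Definition 2, it is also dominated by a different feasible point $\tilde y$. This is a contradiction.

Finally, let $\tilde x\notin\Omega$, take $\tilde y$ as in (10), and put $\tilde x_t=(1-t)\tilde x+t\tilde y$ for $0<t\le1$. Convexity gives $\varphi_p(\tilde x_t)\le(1-t)\varphi_p(\tilde x)$, while $D_p(\tilde x_t,\tilde x)=tD_p(\tilde y,\tilde x)$. Hence

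$$\tilde P(\tilde x_t,\rho)+t(\rho-\bar\rho)\varphi_p(\tilde x)\preceq\tilde P(\tilde x,\rho),$$

which proves the last assertion. ∎

The threshold depends only on $L$, $A$ and $r$. For a given matrix and Lipschitz constant, one threshold therefore serves all trapezoidal data for which the problem is feasible.

The constraints may also depend nonlinearly on additional crisp variables $z$. Replace $b(\alpha)$ by

$$b(\alpha,z)=(1-\alpha)b^0(z)+\alpha b^1(z), \tag{12}$$

keeping the rows $x_j^L\le x_j^R$, where $b^0$ and $b^1$ are globally $M$-Lipschitz. This allows terms $\tilde a\,h(z)$ with trapezoidal $\tilde a$, and crisp constraints $g(z)\le0$, for globally Lipschitz $h$ and $g$. Take $T=\{0,1\}$ and add $\|z-z'\|$ to the distance $D_p$. The next theorem reduces exactness to a finite-dimensional error bound.

**Theorem 5.** Consider the constraints given by (12) and an $L$-Lipschitz objective. Suppose that every triple $(z,x_0,x_1)$ with $x_0\le x_1$ lies within $H$ times its largest violation of a solution of

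$$Ax_0\le b^0(z),\qquad Ax_1\le b^1(z),\qquad x_0\le x_1.$$

Then the constrained and penalized problems have the same $\lhd$-minimal points whenever

$$\rho>L\big[\kappa+(3+2\kappa\|A\|+2\kappa M)H\big].$$

*Proof.* Given $(z,\tilde x)$, put $e=H\max\{v(0),v(1)\}$. Choose a solution $(z',y_0,y_1)$ of the finite system within $e$ of $(z,x(0),x(1))$. The function $b(\cdot,z')$ is affine, and the violation of $x$ with respect to it is at most $v(\alpha)+Me$. Corollary 1, followed by the passage to one-sided limits used in Theorem 2, gives a feasible $(z',\tilde y)$ with

$$\|y(\alpha)-x(\alpha)\|\le\kappa v(\alpha)+(1+\kappa\|A\|+\kappa M)e.$$

Thus (10) holds with the constant in square brackets. The first two paragraphs of the proof of Theorem 4 now apply. ∎

## 6 The Convergence of the Absolute Value Penalty Function Method

We use the algorithm of [5], with exact feasibility as the stopping test.

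**Algorithm.** Choose $0<\rho_0<\rho_1<\dots$ with $\rho_k\to\infty$. For $k=0,1,\dots$, find a weakly nondominated solution of (FP($\rho_k$)). Stop if its penalty term is zero.

In computations, fuzzy variables are represented on grids of levels. For piecewise affine data and $p=\infty$, refining the grid does not increase the threshold $\bar\rho$.

**Theorem 6.** Let the hypotheses of Theorem 4 hold, and suppose that the solutions requested by the algorithm exist.

i) The algorithm stops no later than the first $k$ with $\rho_k>\bar\rho$. It returns a weakly nondominated solution of (FO).

ii) Let $p=\infty$, and let $b$ be affine on each interval of $T$. Restrict the $k$-th subproblem to fuzzy vectors that are affine between consecutive points of an arbitrary finite grid $G_k\supseteq T$. Then the same bound on $k$ holds. The output belongs to $\Omega$ and is weakly nondominated among the feasible vectors of its grid.

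*Proof.* A feasible weakly nondominated solution of a penalized problem is weakly nondominated for the corresponding constrained problem. Hence i) follows from Theorem 4.

For ii), let $\tilde x$ be a vector of the grid $G_k$. Replace $\tilde y$ in (10) by its piecewise affine interpolant on $G_k$. The interpolant is feasible, because $b$ is affine between grid points. Its distance from $\tilde x$ is no larger, by convexity of the norm. Thus (11) holds within the restricted problem, and its solutions are feasible when $\rho_k>\bar\rho$. ∎

## 7 The Limits of the Choice of the Penalty Parameter

The following examples show that a threshold need not exist if the penalty term is weakened or the class of constraints is enlarged. Let $\tilde a$ be the triangular number with level sets $[\alpha,2-\alpha]$.

**Example 1.** *For finite $p$, the values on $T$ cannot be omitted from the penalty.* Minimize $\int_0^1x^L(\alpha)\,d\alpha$ subject to $0\preceq\tilde x+\tilde a$. Feasibility forces $x^L(0)\ge0$, so the optimal value is $0$. For small $\varepsilon>0$, the crisp point $-\varepsilon$ has objective value $-\varepsilon$ and violation $(\varepsilon-\alpha)^+$. The $L^p$ norm of this violation is $O(\varepsilon^{1+1/p})$, so no multiple of that norm is an exact penalty.

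**Example 2.** *Fuzzy coefficients of fuzzy variables cannot be allowed in general.* Minimize $-z$ subject to

$$0\le z\le1,\qquad\tilde x=\tilde a,\qquad\tilde a\,z\preceq\tilde a\,\tilde x,$$

where $z$ is crisp. The left endpoints give $\alpha z\le\alpha^2$ for all $\alpha$, so the only feasible point is $(0,\tilde a)$. At $(\varepsilon,\tilde a)$, the objective is $-\varepsilon$ and the largest violation is $\varepsilon^2/4$. Hence no threshold exists for any $p$ or $T$.

**Example 3.** *Analytic data cannot be replaced by infinitely differentiable data.* Let $\omega:[0,\infty)\to[0,\infty)$ be any nondecreasing function with $\omega(t)\to0$ as $t\to0$. We construct a problem for which $\rho\,\omega(\varphi_p)$ is not an exact penalty for any $\rho$, $p$ or $T$.

For $k\ge0$, put

$$\tau_k=\min\big\{1,\ \omega(2^{2-k})^{1/2}+2^{-k}\big\},\qquad\beta_k=\frac1{k+1}.$$

Let $j(k)=1$ for even $k$ and $j(k)=2$ for odd $k$. Define $u=(u_1,u_2)$ by $u(0)=0$ and

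$$u_{j(k)}(\beta_k)=2^{-k}\tau_k,\qquad u_{j(k+1)}(\beta_k)=2^{-k-1}\tau_{k+1}.$$

Between consecutive levels $\beta_k$, interpolate using rescaled copies of one smooth nondecreasing step function that is constant near its ends. Then $u$ is nondecreasing, and $u_{j(k+1)}$ is constant on $[\beta_{k+1},\beta_k]$. Moreover, $u$ is infinitely differentiable on $[0,1]$, because its increments decay exponentially while the interval lengths decay polynomially.

Let $\tilde u_j$ have level sets $[u_j(\alpha),2]$. Minimize $\int_0^1x_1^L(\alpha)\,d\alpha$ subject to $0\preceq\tilde x_j\preceq1$, $j=1,2$, and

$$2\tilde x_2+\tilde u_1\preceq\tilde x_1+2\tilde u_2,\qquad 2\tilde x_1+\tilde u_2\preceq\tilde x_2+2\tilde u_1.$$

The inequalities for the right endpoints follow from the bounds on $\tilde x_j$. With $e=u-x^L$, those for the left endpoints read

$$e_1\le2e_2,\qquad e_2\le2e_1. \tag{13}$$

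The point $x^L=u$, $x^R=\mathbf 1$ is feasible.

Consider any feasible point. By (13), $e\ge0$. On $[\beta_{k+1},\beta_k]$, the function $e_{j(k+1)}$ is nonincreasing, so $\|e(\alpha)\|\le2\|e(\beta_{k+1})\|$ there. Also $\|e(\beta_N)\|\le\|u(\beta_N)\|=2^{-N}\tau_N$. Iteration gives $\|e(\alpha)\|\le2^{-k}\tau_N$ on this interval for every $N>k$. Since $\tau_N\to0$, every feasible point has $x^L=u$.

For $N\ge2$, construct $u^N$ in the same way as $u$, from the sequence $\min\{\tau_k,\tau_N\}$. Put $x^L=u-u^N$ and $x^R=\mathbf 1$. This is a fuzzy vector within the prescribed bounds, since $x^L$ is constructed from the nonincreasing sequence $(\tau_k-\tau_N)^+$.

Here $e=u^N$ satisfies (13) for $\alpha\ge\beta_{N-1}$. Below that level, the total violation is at most $2^{1-N}$. Hence $\varphi_p(\tilde x)\le2^{2-N}$. On the other hand, $u_1^N\ge\tau_N/4$ on $[1/2,1]$, so the objective is at least $\tau_N/8$ below the optimal value. Since $\omega(2^{2-N})/\tau_N\to0$, these points dominate every feasible point in the penalized problem once $N$ is large.

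## 8 Conclusions

Hoffman's bound holds level by level for feasible fuzzy linear systems with a crisp matrix and piecewise analytic data. Its constants depend only on the matrix and on the number of intervals in an admissible partition. For globally Lipschitz objectives, the absolute value penalty is therefore exact in the sense of [5], without invexity, compactness or a constraint qualification. The same bound gives Lagrange multipliers and strong duality for the corresponding continuous linear programs.

These results complement those of [5], which concern crisp variables and nonlinear invex constraints. By Example 2, an extension to fuzzy coefficients of fuzzy variables requires a further hypothesis. Finding the weakest such hypothesis remains open.
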